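# The Bit Complexity of Network Cost Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In network cost minimization, the nodes of a graph cooperate to minimize a sum of node costs and link costs. The distributed linearized ADMM of Cao and Liu solves this problem at a linear rate, but it sends separate messages over every link in every iteration. We show that traffic of this order is unavoidable with point-to-point messages. This holds even if both ends of a link know its cost and every node can write directly to every other node and to a fusion center.

Consider any network with $n$ nodes and $m$ links, the two directions being counted separately. Let the decisions lie in $\mathbb R^p$, the optimal ones in the unit ball, and let the costs be smooth and strongly convex with any fixed condition number $\kappa>1$. We prove that every randomized protocol that gives each node its optimal decision to accuracy $\epsilon$ sends $(1-o(1))\,mp\log_2(1/\epsilon)$ bits in the worst case as $\epsilon\to0$. At least half this many are needed once $\epsilon$ is polynomially small in $np(\kappa+1)/(\kappa-1)$. A quantized gradient method matches the bound up to a factor that depends only on $\kappa$ and tends to $1$ as $\kappa\to1$. The hard link costs are not quadratic, and our model does not let the timing of messages carry information.

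## I. Introduction

Many problems in distributed estimation and control attach a cost to each node of a network and another cost to each pair of neighbors. Cao and Liu [1] studied this network cost minimization problem and proposed a distributed linearized ADMM (DLADMM) for it. For smooth strongly convex costs, the DLADMM reaches accuracy $\epsilon$ in $O(\log(1/\epsilon))$ iterations of closed-form updates. In each iteration, every node sends two vectors to each neighbor individually. For fixed parameters, the traffic therefore amounts to $O(mp\log(1/\epsilon))$ real numbers. The solution consists of only $np$ numbers, so on a dense network there appears to be much room for improvement.

The number of bits needed for distributed optimization has been studied since the two-party bounds of Tsitsiklis and Luo [2]. The closest result to ours is due to Alistarh and Korhonen [3]. For $n$ machines that minimize a sum of private functions of a common $p$-dimensional variable, they prove a lower bound of order $np\log(1/\epsilon)$ at high accuracy, and match it for constant condition number. Their proof uses the symmetrization method of [4]. Bounds for regression and linear programming are given in [5], [6], and quantized methods with linear convergence are analyzed in [3], [7].

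In these works each piece of the input has one owner. A link cost, on the other hand, is often known to both ends of the link, and this changes the problem. On a regular network with constant condition number, any two complementary groups of nodes then need to exchange only $O(np\log(1/\epsilon))$ bits at high accuracy (Section IV). Thus no single cut explains the factor $m$. It is also tempting to argue that one end of a link must learn the decision at the other end, but this step fails. A function stored at two places can be evaluated by a third party without revealing the argument to either place, as in private information retrieval [8].

Overlapping inputs cause a similar difficulty for graph algorithms in which nodes know their neighbors. There, spanning trees can be built with far fewer than $m$ messages [9]. The $\Omega(m)$ bounds of [10] for coloring and independent sets apply to comparison-based algorithms. Augustine et al. [11] expect the load per node to grow linearly with the arboricity for many problems, and they point out the lack of techniques for proving this.

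In this paper, we prove that network cost minimization requires traffic proportional to $m$ on every network. Our contributions are as follows.

- For every network, every dimension $p$ and every condition number $\kappa>1$, we show that randomized point-to-point protocols need $(1-o(1))\,mp\log_2(1/\epsilon)$ bits as $\epsilon\to0$ (Theorem 1). Local computation, the number of rounds and the routing of messages are unrestricted.
- We show that the leading constant $1$ is the largest one valid for all $\kappa>1$ (Theorem 2). The matching algorithm is a routine quantized gradient method.
- We extend the bound to every set of nodes. It follows that, at high accuracy, the load of the busiest node is at least proportional to the maximum average degree (Corollary 1).

The proof builds on several known ideas. Kerenidis and de Wolf [12] bounded two-server information retrieval by quantum entropy, using Nayak's bound [13]. Our entropy estimate is of the kind used for average encoding [14] and for the subadditivity of matrix entropy [15]. Splitting an operator between two sides is familiar from the noncommutative Khintchine inequality [16]. To our knowledge, the new step is a factorization that charges each link to its two ends and multiplies across links, even when one message mixes the data of many links.

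Section II states the problem and the communication model and presents the quantized algorithm. Section III gives the lower and upper bounds. Section IV discusses network topology, and Section V concludes. The longer proofs are in the appendices.

## II. Problem Statement and Algorithm Development

### A. The Statement of the Problem

The network is a simple undirected graph on $n$ nodes, none of them isolated. Node $i$ has neighbor set $\Omega_i$ and degree $d_i$. As in [1], an edge $\{i,j\}$ counts as two links, so $m=\sum_i d_i$ and $n\le m\le n^2$. The problem is

$$
\text{Minimize}\quad F(x)=\sum_{i=1}^n f_i(x_i)+\sum_{i=1}^n\sum_{j\in\Omega_i}g_{ij}(x_i,x_j),\qquad x_i\in\mathbb R^p. \tag{1}
$$

**Assumption 1.** Every $f_i$ and every $g_{ij}$ is $\tau$-strongly convex and has an $L$-Lipschitz gradient, where $L>\tau>0$.

**Assumption 2.** The minimizer $x^*$ satisfies $\|x_i^*\|\le1$ for all $i$.

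**Assumption 3.** Node $i$ knows $f_i$, and it knows $g_{ij}$ and $g_{ji}$ for all $j\in\Omega_i$. The graph and the parameters are public.

Norms are Euclidean unless indicated, and $\log$ has base $2$. We write

$$
\kappa=\frac L\tau,\qquad \mu=\frac{L+\tau}2,\qquad \zeta=\frac{L-\tau}{L+\tau},\qquad w_i=1+2d_i .
$$

**Remark 1.** Assumption 1 combines Assumptions 2 and 3 of [1]. The DLADMM only requires node $i$ to know $g_{ij}$. Giving it $g_{ji}$ as well makes the problem easier, so our lower bound also holds in the setting of [1].

### B. Preliminaries of the Communication Model

The parties are the $n$ nodes and a fusion center, numbered $0$, which has no input. There is a channel from every party to every other party, whether or not they are neighbors.

In a deterministic protocol, each party runs a sequential program with unlimited computing power. At each step it writes a bit to an outgoing channel, or names an incoming channel and waits for its next bit, or halts. On every instance, all parties must halt with all bits read. This is a process network in the sense of Kahn [17], so its outcome does not depend on scheduling. It includes synchronous algorithms with prefix-free messages, and protocols in which the center decides adaptively whom to contact. Timing carries no information. Some restriction of this kind is needed, since otherwise silence could transmit data for free.

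A randomized protocol is a probability distribution over deterministic ones. It *has accuracy $\epsilon$* if, on every instance satisfying Assumptions 1–3, with probability at least $2/3$ all nodes $i$ output vectors $\hat x_i$ with $\|\hat x_i-x_i^*\|\le\epsilon$. Let $\mathcal B(\epsilon)$ be the smallest worst-case total number of bits sent by such a protocol.

A *transcript* $\pi$ assigns a bit string to every channel. Let $\pi_v$ be its part on the channels at party $v$, and let $\mathrm{in}(\pi_v)$ be the total length of the incoming strings. We call $\pi_v$ *consistent* with an input of $v$ if the program of $v$, supplied with these incoming strings, reads them completely, writes exactly the outgoing strings, and halts.

**Lemma 1.** For a deterministic protocol, the following hold.

(a) On each instance, the actual transcript is the only transcript that is consistent with every party.

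(b) For each party $v$ and each input of $v$, we have $\sum_{\pi_v\text{ consistent}}2^{-\mathrm{in}(\pi_v)}\le1$.

*Proof.* Let $\pi$ be consistent with every party. By induction on the steps of the actual run, each party acts as it does under $\pi$. All parties halt, so the run produces $\pi$. For (b), supply independent fair bits on all incoming channels of $v$. A consistent $\pi_v$ then occurs with probability $2^{-\mathrm{in}(\pi_v)}$, and these events are disjoint. ∎

### C. Development of a Quantized Algorithm

For comparison with the lower bound, we use gradient descent scaled by the degrees. Its increments are rounded to a shrinking grid, an idea that goes back to [2]. Put $\theta=1-1/\kappa$ and $\delta_k=2(\theta-\zeta)\theta^k$. Note that $\theta-\zeta=\theta/(\kappa+1)>0$.

**Algorithm 1 (run at node $i$).**

1. Set $x_i^0=0$ and $x_j^0=0$ for $j\in\Omega_i$. Set $k=0$.
2. Round each coordinate of $-\nabla_iF(x^k)/(\mu w_i\delta_k)$ to a nearest integer, obtaining $\nu_i^k\in\mathbb Z^p$.
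3. Send $\nu_i^k$ to each neighbor, using the code of Appendix D.
4. Set $x_j^{k+1}=x_j^k+\delta_k\nu_j^k$ for $j\in\Omega_i\cup\{i\}$. Increase $k$ by one and return to step 2.

## III. Complexity Analysis

We first prove a lower bound for a discrete lookup problem (Proposition 1). We then embed this problem in (1) to obtain Theorem 1, and finally bound the cost of Algorithm 1 (Theorem 2).

### A. Preliminaries

Fix integers $q\ge2$ and $s\ge1$. Let $\Gamma=\mathbb Z_q^p$, $Q=q^p$ and $N=Q^s$. In the *lookup problem*, each link $(i,j)$ carries tables

$$
T_{ij}^t:\Gamma^t\times\Gamma^t\to\Gamma,\qquad t=1,\dots,s,
$$

which are known to both $i$ and $j$. Node $i$ also has a private input $a_i\in\Gamma^{s+1}$. It must output $X_i\in\Gamma^{s+1}$, defined by

$$
X_i^1=a_i^1,\qquad X_i^{t+1}=a_i^{t+1}+\sum_{j\in\Omega_i}T_{ij}^t\big(X_i^{\le t},X_j^{\le t}\big). \tag{2}
$$

Here $X^{\le t}=(X^1,\dots,X^t)$. All private inputs and table entries are independent and uniform. Exchanging $X_i^1,\dots,X_i^s$ between neighbors solves the problem with about $m\log N$ bits.

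For $r,y\in\Gamma^s$, let $\chi(r,y)=\exp\big(2\pi\sqrt{-1}\sum_t r^t\cdot y^t/q\big)$. Let $T_{ij}[X]\in\Gamma^s$ be the list of the $s$ entries $T_{ij}^t(X_i^{\le t},X_j^{\le t})$.

To each node we attach a *label* $\xi_i=(X_i,r_i)\in\Gamma^{s+1}\times\Gamma^s$. Expectations over labels are uniform. For an edge $e=\{i,j\}$, let $T_e$ denote the tables of both its links, and define

$$
Z_e(T_e)=\chi(r_i,T_{ij}[X])\,\chi(r_j,T_{ji}[X]). \tag{3}
$$

This function has modulus one and depends on the labels $\xi_i$ and $\xi_j$ only.

We use the following case of Finner's inequality [18].

**Lemma 2.** Let $h_1,\dots,h_l$ be functions of variables that range over finite measure spaces with finitely many points. If each variable occurs in exactly two of the functions, then $\int\prod_v|h_v|\le\prod_v\|h_v\|_2$.

*Proof.* Integrate over one variable and apply the Cauchy–Schwarz inequality to the two functions that contain it. Replace each of them by its $L^2$ norm in that variable, and repeat. ∎

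Let $V$ be a space of real functions of $T_e$, with the inner product $\mathbb E[uv]$. For $\Lambda\ge1$, we call $V$ *$\Lambda$-flat* if an orthonormal basis $k_1,\dots,k_D$ satisfies $\sum_l k_l(T_e)^2\le\Lambda$ for every $T_e$. Taking expectations shows that $D\le\Lambda$.

The next lemma is the key step. On a flat space, $Z_e$ splits into one factor for each end of the edge, and each factor is small on average over the label at the other end.

**Lemma 3.** Let $e=\{i,j\}$, let $V$ be $\Lambda$-flat, and put

$$
\eta=\frac{(s+1)^2(1+2\ln\Lambda)}{N}.
$$

There are linear maps $A_{ij}$ and $A_{ji}$, depending on $(\xi_i,\xi_j)$, from the complex span of $V$ into a fixed space $\mathbb C^{D'}$, such that

$$
\mathbb E_{T_e}[u\,Z_e\,v]=(A_{ij}u)^{\mathsf T}(A_{ji}v)\quad\text{for all }u,v\text{ in this span}, \tag{4}
$$

$$
\mathbb E_{\xi_j}\big[A_{ij}^*A_{ij}\big]\preceq\eta I\ \text{ for every }\xi_i,\qquad
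\mathbb E_{\xi_i}\big[A_{ji}^*A_{ji}\big]\preceq\eta I\ \text{ for every }\xi_j. \tag{5}
$$

*Proof.* See Appendix A. ∎

The dependence on $\Lambda$ is logarithmic. We can therefore choose $V$ large enough to capture the effect of every possible transcript.

### B. Lower Bound

**Proposition 1.** Suppose that a deterministic protocol always sends at most $B$ bits and solves the lookup problem with probability at least $2/3$. Then

$$
B\ge m\big(\log N-C_0\log(n\log N)\big),
$$

where $C_0$ is an absolute constant.

*Proof.* See Appendix B. ∎

**Lemma 4.** There is an absolute constant $C_1$ with the following property. Let $\beta=\lceil C_1sn\sqrt p/\zeta\rceil$ and $M=\beta q$. Each input of the lookup problem defines an instance of (1) satisfying Assumptions 1–3, in which every node can construct the costs it knows from its own input. Node $i$ can recover $X_i$ from any $\hat x_i$ with $\|\hat x_i-x_i^*\|<M^{-s-1}/2$.

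*Proof.* See Appendix C. ∎

We can now state the main result. For $0<\epsilon\le1/2$, put

$$
\ell=\log(1/\epsilon),\qquad \lambda=\log(np\ell/\zeta).
$$

**Theorem 1.** There is an absolute constant $C$ such that, under Assumptions 1–3, for every network, every $p\ge1$, every $L>\tau>0$ and every $0<\epsilon\le1/2$,

$$
\mathcal B(\epsilon)\ge mp\big(\ell-C\sqrt{\ell\lambda}\big). \tag{6}
$$

In particular, $\mathcal B(\epsilon)\ge mp\ell/2$ whenever $\epsilon\le(np/\zeta)^{-C'}$, where $C'$ is another absolute constant.

*Proof.* All implied constants below are absolute. We may assume $\ell>C^2\lambda$, since otherwise (6) is trivial. Take $s=\lfloor\sqrt{\ell/\lambda}\rfloor$. The integer $\beta$ of Lemma 4 then satisfies $\log\beta=O(\lambda)$. Take $q=2^k$, where

$$
k=\Big\lfloor\frac{\ell-2}{s+1}-\log\beta\Big\rfloor .
$$

Since $\ell/(s+1)\ge\frac12\sqrt{\ell\lambda}\ge C\lambda/2$, we have $k\ge1$ if $C$ is large enough. Moreover $M^{s+1}\le2^{\ell-2}$, so $\epsilon<M^{-s-1}/2$.

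By Lemma 4, a protocol of accuracy $\epsilon$ solves the lookup problem on every input with probability at least $2/3$. By averaging, some deterministic protocol in its support does so on a uniform input. Now $\log N=psk\le p\ell$, and

$$
sk\ge \ell-2-\frac{\ell}{s+1}-s(1+\log\beta)=\ell-O(\sqrt{\ell\lambda}).
$$

Also $\log(n\log N)\le\lambda\le\sqrt{\ell\lambda}$. Proposition 1 gives (6).

Finally, $\lambda=\log(np/\zeta)+\log\ell$ and $\log(np/\zeta)\ge1$. Hence $\ell\ge C'\log(np/\zeta)$ implies $\ell\ge4C^2\lambda$ when $C'$ is large enough. This proves the last claim. ∎

**Remark 2.** The experiments in [1] measure the relative error $\|\hat x-x^*\|/\|x^*\|$. By Assumption 2, relative error $\epsilon$ implies error at most $\sqrt n\,\epsilon$ at every node. Theorem 1 therefore applies to this criterion with $\sqrt n\,\epsilon$ in place of $\epsilon$.

### C. Upper Bound

**Theorem 2.** Under Assumptions 1–3, Algorithm 1, stopped after a suitable number of iterations, has accuracy $\epsilon$ and sends at most

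$$
c(\kappa)\,mp\Big(\ell+\tfrac12\log(mp)+\log\tfrac{\kappa}{\kappa-1}\Big)
\ \text{ bits, where }\
c(\kappa)=1+\frac{5+\log(\kappa+1)}{\log\frac\kappa{\kappa-1}} .
$$

Consequently, for every network, every $p$ and every $\kappa>1$,

$$
1\le\liminf_{\epsilon\to0}\frac{\mathcal B(\epsilon)}{mp\log(1/\epsilon)}\le\limsup_{\epsilon\to0}\frac{\mathcal B(\epsilon)}{mp\log(1/\epsilon)}\le c(\kappa). \tag{7}
$$

*Proof.* See Appendix D. ∎

**Remark 3.** We have $c(\kappa)\to1$ as $\kappa\to1$, so no constant larger than $1$ can be valid in (6) for all $\kappa>1$. In this limit, the optimal cost is that of sending each binary digit of each optimal decision once to each neighbor. Algorithm 1 uses only the links of the network. Thus the fusion center, the additional channels and randomization save at most the factor $c(\kappa)$ asymptotically.

## IV. Impact of Network Topology

### A. Total Traffic

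By (7), for fixed $\kappa$ and high accuracy, the topology affects the total traffic only through $m$, up to the factor $c(\kappa)$. The diameter and the spectral gap play no further role. For the 20-node line, star, small-world and complete networks of [1], the values of $m$ are $38$, $38$, $80$ and $380$.

### B. Load on a Set of Nodes

Let $m(S)$ be the number of links with both ends in a set $S$ of nodes.

**Corollary 1.** Under the hypotheses of Theorem 1, fix a protocol of accuracy $\epsilon$ and a nonempty set $S$. In some run, at least $m(S)\,p(\ell-C\sqrt{\ell\lambda})$ bits have their sender or receiver in $S$. Hence, in some run, a single node sends or receives a total of at least

$$
\Big(\max_{S\neq\emptyset}\frac{m(S)}{|S|}\Big)\,p\big(\ell-C\sqrt{\ell\lambda}\big)\ \text{ bits}.
$$

*Proof.* Remove from $S$ the nodes with no neighbor in $S$, and pose the lookup problem on the graph induced by the rest. In Appendix C, set the tables of all other edges and the private inputs of all other nodes to zero. These other nodes then have fixed costs.

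Treat them, together with the center, as party $0$, and record only the channels with an end in $S$. The behavior of this group does not depend on scheduling [17], so the proof of Lemma 1 applies to it. The bound on the number of transcripts in Appendix B also remains valid. The last inequality of that appendix now holds with $|S|$ and $m(S)$ in place of $n$ and $m$, and $|S|\le m(S)$. The proof of Theorem 1 is otherwise unchanged. The second claim follows by averaging over $S$. ∎

### C. Comparison with Broadcast

In Algorithm 1, a node sends the same string to all its neighbors. On a $d$-regular network, charging each string only once divides the bound of Theorem 2 by $d$. For fixed $\kappa$ and polynomially small $\epsilon$, the result is $O(np\ell)$ bits. Under Assumption 3, point-to-point messages are therefore more expensive than local broadcast by a factor of order at least $d$.

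The same observation lets any two complementary groups of nodes simulate the algorithm while exchanging $O(np\ell)$ bits. On the complete network, the total traffic thus exceeds the two-party complexity of every cut by a factor of order at least $n$.

## V. Conclusions

We have shown that, for fixed condition number and high accuracy, network cost minimization takes $\Theta(mp\log(1/\epsilon))$ point-to-point bits on every network. The leading constant tends to $1$ as $\kappa\to1$. The growth of the DLADMM's traffic with the number of links is therefore a feature of the problem, and it persists when link costs are shared and messages are routed freely.

We have not determined the dependence on large $\kappa$, and (6) is informative only for polynomially small $\epsilon$. The proof also needs link costs with long descriptions. It does not cover quadratic link costs, nor the graph problems considered in [10], [11].

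## Appendix A: Proof of Lemma 3

We may assume $V\ne\{0\}$. Put $h=1+2\ln\Lambda$, and write $T$ for $T_e$.

An *address* of level $t$ is a sequence $z\in(\Gamma^2)^t$, read as a pair $(X_i^{\le t},X_j^{\le t})$. Its entry is

$$
T(z)=\big(T_{ij}^t(X_i^{\le t},X_j^{\le t}),\,T_{ji}^t(X_j^{\le t},X_i^{\le t})\big)\in\Gamma^2 .
$$

The entries at different addresses are independent and uniform.

Let $k(T)\in\mathbb R^D$ list the values of the orthonormal basis. Then $\mathbb E[kk^{\mathsf T}]=I$ and $\|k\|^2\le\Lambda$. For $z,y\in(\Gamma^2)^t$, define

$$
\rho_{z,y}=\mathbb E\big[kk^{\mathsf T}\ \big|\ T(z^{\le l})=y^l\text{ for }l=1,\dots,t\big].
$$

For $t=0$ this is $\rho_\emptyset=I$. A superscript minus denotes deletion of the last component.

**Step 1: nearby square roots.** We claim that there are real matrices $R_{z,y}$ of a common size with $R_{z,y}^{\mathsf T}R_{z,y}=\rho_{z,y}$, whose differences $\Delta_{z,y}=R_{z,y}-R_{z^-,y^-}$ satisfy

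$$
G:=\sum_{t=1}^s\ \sum_{z\in(\Gamma^2)^t}\mathbb E_y\big[\Delta_{z,y}^{\mathsf T}\Delta_{z,y}\big]\preceq hI. \tag{8}
$$

We first bound $G$ against one positive definite matrix $\sigma$ of trace one. Put $\omega=\sigma^{1/2}kk^{\mathsf T}\sigma^{1/2}$. For a set $J$ of addresses, let $\omega_J$ be the conditional expectation of $\omega$ given the entries in $J$. Choose

$$
R_{z,y}=(\sigma^{1/2}\rho_{z,y}\sigma^{1/2})^{1/2}\sigma^{-1/2}.
$$

These matrices satisfy $R_{z,y}^{\mathsf T}R_{z,y}=\rho_{z,y}$. If $J_z$ is the set of nonempty proper prefixes of $z$, then

$$
\operatorname{tr}(\sigma G)=\sum_z\mathbb E\,\big\|\omega_{J_z\cup\{z\}}^{1/2}-\omega_{J_z}^{1/2}\big\|_F^2 .
$$

For positive semidefinite $U,W$ with the range of $U$ inside that of $W$, let $\mathcal D(U\|W)=\operatorname{tr}U(\ln U-\ln W)$. We use Lindblad's theorem [19], which states that $\mathcal D$ is jointly convex. We also have

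$$
\|U^{1/2}-W^{1/2}\|_F^2\le\mathcal D(U\|W)-\operatorname{tr}U+\operatorname{tr}W. \tag{9}
$$

To see this, apply $(\sqrt a-\sqrt b)^2\le a\ln(a/b)-a+b$ to each eigenvalue $a$ of $U$ and $b$ of $W$. Then sum, using the squared inner products of the eigenvectors as weights.

Order the addresses by level, breaking ties arbitrarily. Let $J_z'\supseteq J_z$ be the set of all addresses before $z$. Since the entries are independent, the pair $(\omega_{J_z\cup\{z\}},\omega_{J_z})$ is the conditional expectation of $(\omega_{J'_z\cup\{z\}},\omega_{J'_z})$ given the entries in $J_z\cup\{z\}$.

The trace terms in (9) cancel in expectation. Writing $\varphi(U)=\operatorname{tr}U\ln U$ and applying joint convexity, we get

$$
\operatorname{tr}(\sigma G)\le\sum_z\mathbb E\,\mathcal D\big(\omega_{J'_z\cup\{z\}}\,\big\|\,\omega_{J'_z}\big)
=\sum_z\mathbb E\big[\varphi(\omega_{J'_z\cup\{z\}})-\varphi(\omega_{J'_z})\big]
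=\mathbb E\varphi(\omega)-\varphi(\sigma).
$$

The matrix $\omega$ has rank at most one. Its trace is at most $\Lambda$ and has mean one, so $\mathbb E\varphi(\omega)\le\ln\Lambda$. Also $-\varphi(\sigma)\le\ln D\le\ln\Lambda$. Thus, for every such $\sigma$, some choice of square roots gives

$$
\operatorname{tr}(\sigma G)\le2\ln\Lambda=h-1. \tag{10}
$$

Let $\mathcal G$ be the set of matrices $G$ arising from all choices of square roots. It is convex: stacking $\sqrt\alpha R_{z,y}$ above $\sqrt{1-\alpha}R'_{z,y}$ produces $\alpha G+(1-\alpha)G'$.

Suppose that no member of $\mathcal G$ satisfies (8). Separating $\mathcal G$ from $\{G:G\preceq hI\}$ gives a matrix $\sigma\succeq0$ of trace one with $\operatorname{tr}(\sigma G)\ge h$ on $\mathcal G$. Every $G\in\mathcal G$ is positive semidefinite. Replacing $\sigma$ by $(1-\alpha)\sigma+\alpha I/D$ with $0<\alpha<1/h$ therefore contradicts (10). This proves (8).

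**Step 2: the factorization.** Fix the labels, and let $z$ be the level-$s$ address given by $X_i$ and $X_j$. Let $\gamma_l$ be the character of $\Gamma^2$ with frequency $(r_i^l,r_j^l)$. Then $Z_e=\prod_{l}\gamma_l(T(z^{\le l}))$.

Put $\Delta^0=R_\emptyset$ and $\Delta^t=\Delta_{z^{\le t},y^{\le t}}$, so that $R_{z,y}=\sum_{t=0}^s\Delta^t$. By (8) and $h\ge1$,

$$
\sum_{z^{\le t}}\mathbb E_y\big[(\Delta^t)^{\mathsf T}\Delta^t\big]\preceq hI,\qquad t=0,\dots,s. \tag{11}
$$

Identify $u$ and $v$ with their coordinate vectors in $\mathbb C^D$. Then

$$
\mathbb E[uZ_ev]=\sum_{t,t'=0}^s\mathbb E_y\Big[\prod_{l=1}^s\gamma_l(y^l)\,(\Delta^tu)^{\mathsf T}(\Delta^{t'}v)\Big]. \tag{12}
$$

Consider a term with $t\ge t'$. Averaging over $y^{t+1},\dots,y^s$ gives the factor $\mathbf 1[r_i^{>t}=0]\,\mathbf 1[r_j^{>t}=0]$. Among the two matrices, only $\Delta^t$ depends on $y^{t'+1},\dots,y^t$. Let

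$$
\widehat\Delta=\mathbb E_{y^{t'+1},\dots,y^t}\Big[\prod_{l=t'+1}^t\gamma_l(y^l)\,\Delta^t\Big].
$$

The term equals $\mathbb E_{y^{\le t'}}[(Au)^{\mathsf T}(A'v)]$, where

$$
Au=Q^{(t-t')/2}\,\mathbf 1[r_j^{>t}=0]\prod_{l\le t'}\gamma_l(y^l)\,\widehat\Delta u,\qquad
A'v=Q^{-(t-t')/2}\,\mathbf 1[r_i^{>t}=0]\,\Delta^{t'}v .
$$

We regard $A$ and $A'$ as maps into the $L^2$ space of vector-valued functions of $y^{\le t'}$.

Fix $\xi_i$. Distinct values of $(r_j^{t'+1},\dots,r_j^t)$ give distinct characters in $\widehat\Delta$. By Bessel's inequality, the sum of $\mathbb E_{y^{\le t'}}[\widehat\Delta^*\widehat\Delta]$ over these $Q^{t-t'}$ values is at most $\mathbb E_y[(\Delta^t)^{\mathsf T}\Delta^t]$. The indicator in $A$ has mean $Q^{-(s-t)}$, and $X_j^{\le t}$ takes $Q^t$ values. Hence, by (11),

$$
\mathbb E_{\xi_j}[A^*A]\preceq Q^{t-t'}\,Q^{-(s-t)}\,Q^{-(t-t')}\,Q^{-t}\sum_{X_j^{\le t}}\mathbb E_y\big[(\Delta^t)^{\mathsf T}\Delta^t\big]\preceq\frac hN I .
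$$

Similarly, for fixed $\xi_j$,

$$
\mathbb E_{\xi_i}[A'^*A']=Q^{-(t-t')}\,Q^{-(s-t)}\,Q^{-t'}\sum_{X_i^{\le t'}}\mathbb E_y\big[(\Delta^{t'})^{\mathsf T}\Delta^{t'}\big]\preceq\frac hNI .
$$

For terms with $t<t'$, exchange the roles of the two ends. Write all maps in real orthonormal bases, and stack the $(s+1)^2$ maps that act on $u$ to form $A_{ij}$. Stack those that act on $v$ to form $A_{ji}$. Then (12) becomes (4), and adding the bounds gives (5). ∎

## Appendix B: Proof of Proposition 1

We may assume that $B$ is an integer with $B\le m\log N$. Let $\Pi$ be the set of transcripts of total length at most $B$. There are $n(n+1)$ channels, so

$$
|\Pi|\le(2n(n+1)+1)^B.
$$

Sums over $\pi_v$ below range over the parts of transcripts in $\Pi$.

**Step 1: success as a product of local functions.** Let $T_i$ denote the tables at node $i$. For $b\in\Gamma^s$, let $c_i(\pi_i,X_i,b,T_i)$ be $1$ if $\pi_i$ is consistent with the input $(X_i-(0,b),T_i)$ and makes node $i$ output $X_i$. Otherwise let it be $0$. Let $c_0(\pi_0)$ indicate consistency with the center. Define a function of $T_i$ by

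$$
u_i[\xi_i,\pi_i]=\sum_{b\in\Gamma^s}\overline{\chi(r_i,b)}\,c_i(\pi_i,X_i,b,T_i).
$$

Clearly $|u_i|\le N$. By Parseval's identity, $\mathbb E_{r_i}|u_i|^2=\sum_bc_i$. For fixed $T_i$ and $\pi_i$, each private input $a_i$ corresponds to at most one pair $(X_i,b)$ with $c_i=1$, because the output determines $X_i$. Both $a_i$ and $X_i$ take $Q^{s+1}$ values. Lemma 1(b) therefore gives

$$
\mathbb E_{\xi_i}\sum_{\pi_i}2^{-\mathrm{in}(\pi_i)}\big\|u_i[\xi_i,\pi_i]\big\|_2^2\le1, \tag{13}
$$

where the norm is taken with respect to uniform tables.

Put $Y_i=\sum_{j\in\Omega_i}T_{ij}[X]$. By (3), $\prod_eZ_e=\prod_i\chi(r_i,Y_i)$. Lemma 1(a) shows that

$$
\begin{aligned}
\psi(\xi,T)&:=\sum_{\pi\in\Pi}c_0(\pi_0)\prod_iu_i[\xi_i,\pi_i]\prod_eZ_e\\
&=\sum_{b_1,\dots,b_n}\ \prod_i\chi(r_i,Y_i-b_i)\ \mathbf 1\big[\text{the output on }(X-(0,b),T)\text{ is }X\big].
\end{aligned}
$$

Averaging over $r$ selects $b=Y$. For fixed $T$, the map $X\mapsto X-(0,Y)$ is the inverse of the bijection $a\mapsto X$ defined by (2). Hence $\mathbb E\psi$ is the success probability.

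Parseval's identity and the counting argument used for (13) give $\mathbb E|\psi|^2\le1$. Thus $\Psi(\xi)=\mathbb E_T\psi$ satisfies $\mathbb E\Psi\ge2/3$ and $\mathbb E|\Psi|^2\le1$. By the Cauchy–Schwarz inequality,

$$
\Pr_\xi\big(|\Psi|\ge\tfrac13\big)\ge\tfrac19. \tag{14}
$$

**Step 2: projection onto flat spaces.** Put $\delta=1/(6m|\Pi|N^n)$ and fix an edge $e$. Consider the functions $u_i[\xi_i,\pi_i]$ for both ends $i$ of $e$, all labels $\xi_i$ and all $\pi_i$. There are at most $2N^3|\Pi|$ of them.

View each one as the kernel of an integral operator $U$, from functions of the other tables at $i$ to functions of $T_e$. With $\overline U$ the operator with the conjugate kernel, let

$$
S_e=\frac12\sum_U\big(UU^*+\overline U\,\overline U^{\,*}\big).
$$

This operator is real and positive semidefinite. Its kernel is at most $2N^5|\Pi|$ on the diagonal.

Let $V_e$ be the real span of the eigenvectors of $S_e$ with eigenvalue above $\delta^2/2$, and let $P_e$ be the orthogonal projection onto $V_e$. This space does not depend on the labels. From $P_e\preceq2S_e/\delta^2$ and $UU^*\preceq2S_e$, we obtain that $V_e$ is $\Lambda$-flat and that

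$$
\|(I-P_e)U\|_{\mathrm{op}}\le\delta,\qquad\text{where }\Lambda=4N^5|\Pi|/\delta^2. \tag{15}
$$

The bound on $|\Pi|$ gives $\ln\Lambda=O(m\log N\log n)$. Since $s\le\log N$, the number $\eta$ of Lemma 3 satisfies

$$
\log(1/\eta)\ge\log N-O(\log(n\log N)). \tag{16}
$$

Let $\widetilde u_i=(\bigotimes_{e\ni i}P_e)u_i$, and define $\widetilde\Psi$ like $\Psi$ with $\widetilde u_i$ in place of $u_i$. We claim that

$$
|\Psi-\widetilde\Psi|\le\tfrac16\quad\text{for every }\xi. \tag{17}
$$

Fix $\pi$ and insert the $m$ projections one at a time. Each difference is the expectation of a product in which one function has the form $(I-P_e)u_i'$, where $e=\{i,j\}$. Here $u_v'$ denotes $u_v$ with some projections applied, so $\|u_v'\|_2\le N$. The projections in $u_i'$ act on edges other than $e$, so they preserve the operator bound in (15).

Integrate $((I-P_e)u_i')\,Z_e\,u_j'$ over $T_e$ first. The graph is simple, so the remaining tables at $i$ and at $j$ are disjoint. The result is therefore the kernel of a product of operators. One factor has operator norm at most $\delta$, the middle one is unitary, and the last has Hilbert–Schmidt norm at most $N$. So the result has $L^2$ norm at most $\delta N$.

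Every remaining table still occurs in exactly two functions, apart from the factors $Z_{e'}$ of modulus one. Lemma 2 bounds the difference by $\delta N^{n-1}$. Summing over the $m$ insertions and over $\Pi$ proves (17).

**Step 3: charging the links.** Apply Lemma 3 to every $V_e$, and put

$$
v_i[\xi,\pi_i]=\Big(\bigotimes_{j\in\Omega_i}A_{ij}\Big)\widetilde u_i[\xi_i,\pi_i],\qquad
\Phi_i(\xi)=\sum_{\pi_i}2^{-\mathrm{in}(\pi_i)}\|v_i[\xi,\pi_i]\|^2 .
$$

Given $\xi_i$, the labels of the neighbors of $i$ are independent, and $\widetilde u_i$ does not depend on them. By (5), the conditional expectation of $\bigotimes_jA_{ij}^*A_{ij}$ is at most $\eta^{d_i}I$. Together with (13), this gives

$$
\mathbb E\,\Phi_i\le\eta^{d_i}. \tag{18}
$$

By (4), $\mathbb E_T[\prod_i\widetilde u_i\prod_eZ_e]$ is the sum of products of entries of the tensors $v_i$, with one summation index for each edge. Lemma 2, with counting measures, bounds its modulus by $\prod_i\|v_i\|$. For $\pi\in\Pi$ we have $\sum_{v=0}^n\mathrm{in}(\pi_v)\le B$. Hence

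$$
|\widetilde\Psi|\le2^{B/2}\sum_{\pi\in\Pi}\Big(2^{-\mathrm{in}(\pi_0)/2}c_0(\pi_0)\Big)\prod_{i=1}^n\Big(2^{-\mathrm{in}(\pi_i)/2}\|v_i[\xi,\pi_i]\|\Big).
$$

Apply Lemma 2 once more, now with the strings on the channels as variables. Each channel belongs to exactly two parties. The factor of the center has norm at most one by Lemma 1(b). Thus

$$
|\widetilde\Psi|\le2^{B/2}\prod_{i=1}^n\Phi_i^{1/2}. \tag{19}
$$

By (18) and Markov's inequality, $\frac1n\sum_i\Phi_i/\eta^{d_i}\le10$ with probability at least $9/10$. On this event, the inequality of arithmetic and geometric means gives $\prod_i\Phi_i\le10^n\eta^m$. Since $9/10+1/9>1$, this event intersects the event in (14). At a common point, (17) and (19) yield

$$
\tfrac16\le2^{B/2}\,10^{n/2}\,\eta^{m/2}.
$$

The proposition follows from (16) and $n\le m$. ∎

## Appendix C: Proof of Lemma 4

Represent $\mathbb Z_q$ by $\{0,\dots,q-1\}$. Let $\widetilde X_i^t\in\mathbb Z^p$ be the right-hand sides of (2), summed over the integers. Their coordinates lie in $[0,nq)$, and $\widetilde X_i^t\equiv X_i^t\pmod q$. We take $C_1\ge16$, so $nq\le M$. We will construct costs whose minimizer is

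$$
x_i^*=\sum_{t=1}^{s+1}M^{-t}\widetilde X_i^t. \tag{20}
$$

Fix a smooth function $\vartheta$ on $[0,\infty)$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. For any vector $v$, the Hessian of $y\mapsto(v^{\mathsf T}y)\,\vartheta(\|y\|)$ has norm at most $C_2\|v\|$. The constant $C_2$ depends only on $\vartheta$, and not on the dimension.

Fix an edge $e=\{i,j\}$ with $i<j$, and a level $t\le s$. A grid point $z\in M^{-t}\mathbb Z^{2p}\cap[0,1)^{2p}$ has $t$ digits in base $M$ in each coordinate. Reducing these digits modulo $q$ gives a pair $(U,U')\in\Gamma^t\times\Gamma^t$. Put

$$
v^t(z)=\tfrac12M^{-t-1}\big(w_iT_{ij}^t(U,U'),\ w_jT_{ji}^t(U',U)\big)\in\mathbb R^{2p},
$$

$$
\phi_e(y)=\sum_{t=1}^s\sum_z v^t(z)^{\mathsf T}(y-z)\,\vartheta\big(M^t\|y-z\|\big).
$$

Since $w_i,w_j<2n$, we have $\|v^t(z)\|\le M^{-t-1}nq\sqrt{2p}$. At each level, the supports of the summands have disjoint interiors. Therefore

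$$
\|\nabla^2\phi_e\|\le C_2\,sn\sqrt{2p}/\beta\le\zeta,
$$

provided that $C_1\ge\sqrt2\,C_2$.

With $\alpha_i=\sum_{t=1}^{s+1}M^{-t}a_i^t$, define

$$
f_i(x_i)=\frac\mu2\|x_i\|^2-\mu w_i\alpha_i^{\mathsf T}x_i,
$$

$$
g_{ij}(x_i,x_j)=g_{ji}(x_j,x_i)=\frac\mu2\big(\|x_i\|^2+\|x_j\|^2\big)-\mu\,\phi_e(x_i,x_j).
$$

All Hessians have their eigenvalues in $[\mu(1-\zeta),\mu(1+\zeta)]=[\tau,L]$, so Assumption 1 holds. Each node can construct its own cost and those of its links from its input, as Assumption 3 requires. Moreover,

$$
\mu^{-1}\nabla_iF(x)=w_i(x_i-\alpha_i)-2\sum_{e\ni i}\nabla_{x_i}\phi_e .
$$

Let $z$ be the truncation to $t$ digits of the point $(x_i^*,x_j^*)$ given by (20). Its distance from that point is at most $2\sqrt{2p}\,nq\,M^{-t-1}<M^{-t}/4$. So the level-$t$ part of $\phi_e$ has gradient exactly $v^t(z)$ there. The digits of $z$ reduce modulo $q$ to $(X_i^{\le t},X_j^{\le t})$. Consequently,

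$$
\frac{\nabla_iF(x^*)}{\mu w_i}=x_i^*-\alpha_i-\sum_{t=1}^sM^{-t-1}\sum_{j\in\Omega_i}T_{ij}^t\big(X_i^{\le t},X_j^{\le t}\big)=0 .
$$

Thus (20) is the minimizer. It satisfies $\|x_i^*\|\le2n\sqrt p/\beta\le1$, which is Assumption 2.

Finally, $x_i^*$ lies on the grid $M^{-s-1}\mathbb Z^p$. Rounding $\hat x_i$ to this grid recovers $x_i^*$, whose digits modulo $q$ are $X_i$. ∎

## Appendix D: Proof of Theorem 2

Let $W=\operatorname{diag}(w_iI_p)$. Since

$$
x^{\mathsf T}Wx=\sum_i\|x_i\|^2+\sum_i\sum_{j\in\Omega_i}\big(\|x_i\|^2+\|x_j\|^2\big),
$$

the function $F$ is $\tau$-strongly convex and $L$-smooth in the norm defined by $W$. By the standard bound for gradient descent with step $2/(L+\tau)$, the map $x\mapsto x-\mu^{-1}W^{-1}\nabla F(x)$ multiplies the distance to $x^*$ in this norm by at most $\zeta$.

Normalize the norm as $|x|^2=x^{\mathsf T}Wx/(p\sum_iw_i)$, and note that $\sum_iw_i\le3m$. We have $|x^0-x^*|\le1$, and the rounding in iteration $k$ has norm at most $\delta_k/2$. Since $\zeta\theta^k+\delta_k/2=\theta^{k+1}$, induction gives $|x^k-x^*|\le\theta^k$. Therefore

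$$
|\nu^k|\le\frac{(1+\theta)\theta^k}{\delta_k}\le H,\qquad\text{where }H=\frac1{\theta-\zeta}=\frac{\kappa+1}\theta .
$$

Encode an integer $\nu$ by its sign, the lowest $\lceil\log H\rceil$ bits of its absolute value, and the remaining quotient in unary. This code is prefix-free and has length at most $\log H+3+|\nu|/H$. By the Cauchy–Schwarz inequality and $d_i\le w_i/2$,

$$
\sum_id_i\|\nu_i^k\|_1\le\sqrt{mp}\,\Big(\sum_id_i\|\nu_i^k\|^2\Big)^{1/2}\le\sqrt{3/2}\;mpH .
$$

One iteration thus sends at most $mp(\log H+5)=c(\kappa)\,mp\log(1/\theta)$ bits.

Since $w_i\ge3$, we also have $\|x_i^k-x_i^*\|\le\sqrt{mp}\,\theta^k$. It therefore suffices to run

$$
\Big\lceil\frac{\ell+\frac12\log(mp)}{\log(1/\theta)}\Big\rceil
$$

iterations, which gives the stated number of bits. Combining this with Theorem 1 gives (7). ∎
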